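# Role of Homophily in Extracting Conformity from a Single Snapshot

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Friedkin-Johnsen model, each user blends a hidden innate opinion with the opinions of her neighbors, in a proportion set by a hidden conformity parameter. Das, Gollapudi, Khan and Paes Leme proposed estimating these parameters from a single equilibrium, using homophily and a coarse prior. We determine how accurately this can be done.

Suppose that the equilibrium is observed exactly, that the conformities are independent with a known common mean, and that the average user differs in innate opinion from an $\varepsilon$ fraction of her neighbors. We give a convex programming estimator with expected absolute error $O(\varepsilon^{1/4})$ per user on every directed network, not counting users whose conformity has no effect on the snapshot. This is optimal in the worst case, even for connected undirected regular graphs. Over directed networks of out-degree $d\ge2$, the minimax error is $\Theta(\min\{\sqrt{\varepsilon d},\,d^{-1/2}+\varepsilon\})$. The main tool is a structural property of the model: despite all feedback loops, conformities can be revealed one at a time so that the direction in which each user departs from her neighbors is known before her turn.

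## 1. INTRODUCTION

The opinions that people post in a social network are shaped both by what they believe and by what they read. The model of Friedkin and Johnsen [7] describes this with two hidden numbers per user, an *innate opinion* and a *conformity parameter*. Methods for debiasing polls [5] and for choosing campaign targets [9] take the conformity parameters as input.

Das, Gollapudi, Khan and Paes Leme [4] introduced ConformityExtraction, the problem of estimating these parameters from the graph and one snapshot of the equilibrium. There are twice as many unknowns as observations, so they add two assumptions. We use the following versions of them.

- *Homophily*: the average user differs in innate opinion from only an $\varepsilon$ fraction of her neighbors. The innate opinions are otherwise arbitrary.
- *A coarse prior*: the conformities are independent, and we know either their common mean or their common probabilities of being low, medium and high.

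The algorithms in [4] are supported by experiments. The analysis there compares a fractional solution with its rounding, and does not compare either with the true conformities. We therefore ask: *How much accuracy does a given amount of homophily buy, and on which networks does it buy the least?*

There are two difficulties. First, a user's conformity is a ratio whose denominator is the distance from her innate opinion to her neighbors' average opinion. Deep inside a like-minded community this distance can be exponentially small, so a good additive estimate of the innate opinions is of no use. Second, the neighbors' average can depend on the conformities of all users, including her own, so the natural error terms are not independent.

### Contributions of this study

- We show that on every network the conformities can be revealed in an order that makes the sign of each user's deviation from her neighbors predictable (Lemma 1). For every convex statistic, the dependent error terms are then no worse than independent coin flips (Lemma 2).
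- We give an estimator that has expected error $O(\varepsilon^{1/4})$ from an exact snapshot, on every network and without knowing $\varepsilon$ (Theorem 1). Only users whose conformity affects the snapshot are counted. A known mean gives this bound for absolute error. Known bucket probabilities give it for bucket misclassification, by linear programming, provided that no mass sits on a bucket boundary.
- We prove that $\varepsilon^{1/4}$ is the optimal worst-case rate. For directed networks of out-degree $d\ge 2$, the optimal rate is $\min\{\sqrt{\varepsilon d},\,d^{-1/2}+\varepsilon\}$ (Theorem 2). The hardest networks thus have intermediate degree, of order $\varepsilon^{-1/2}$.
- We extend the absolute error bound, with additional terms, to noisy snapshots and to innate opinions that are close rather than equal (Theorem 3).

## 2. RELATED WORK

The problem, the two kinds of assumption and the two error measures come from [4]. So does the idea of trading a homophily score against a conformity score, although our scores are different. We are not aware of an earlier error bound, upper or lower, for this problem.

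Other work on learning opinion dynamics uses richer data. Wai, Scaglione and Leshem [19] observe equilibria on many topics, driven by known stubborn agents. The methods surveyed by Ravazzi et al. [18] use known initial opinions or time series. Jadbabaie et al. [12] infer hidden opinions from a long history of declarations in an urn model. In econometrics, the difficulty caused by feedback goes back to Manski [15], and Masten [16] uses instruments to identify distributions of random coefficients in simultaneous equations. Here there is one observation per user, there are no instruments, and the individual coefficients are the target.

Our estimator is a form of total variation denoising. Risk bounds for piecewise constant signals on graphs under independent additive noise appear in [6, 11, 14]. Absolute and quantile losses, and level-set arguments for them, appear in [2, 3, 13]. These results concern the error in the signal itself, which in our setting does not control the error in conformity. We borrow the depth-first ordering of Madrid Padilla et al. [14] and the parameter selection method of Goldenshluger and Lepski [10]. Lemma 4 is a standard chaining estimate. Our lower bound uses the integration by parts that underlies the van Trees inequality [8].

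## 3. OPINION MODEL

Let $G=(V,E)$ be a directed graph without loops on $n$ users. An undirected edge counts as two arcs. User $i$ follows a set $N_i$ of $d_i\ge1$ users, and $d_{\min},d_{\max}$ are the extreme out-degrees. Let $P_{ij}=1/d_i$ for $j\in N_i$, and $P_{ij}=0$ otherwise. We write $\mathtt{dg}(v)$ for the diagonal matrix of a vector $v$, and set $\operatorname{sgn}0=0$. The letter $C$ denotes absolute constants.

User $i$ has an innate opinion $z_i\in\mathbb R$ and a conformity parameter $\alpha_i\in(0,1]$. As in [4], small $\alpha_i$ means that she conforms strongly. The snapshot $y$ is the unique solution of
$$y_i=\alpha_iz_i+(1-\alpha_i)m_i,\qquad m=Py. \tag{1}$$
Each $y_i$ is a convex combination of the innate opinions of users reachable from $i$. In terms of the observed deviation $\delta_i=y_i-m_i$ and the hidden gap $g_i=z_i-m_i$, equation (1) says
$$\delta_i=\alpha_ig_i,\qquad z_i-y_i=(1-\alpha_i)g_i. \tag{2}$$
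In particular, $\sigma_i=\operatorname{sgn}\delta_i=\operatorname{sgn}g_i$ is observed.

Call $i$ *active* if $\sigma_i\neq0$. Changing the conformity of an inactive user leaves $y$ unchanged. If $G$ is strongly connected, $z$ is not constant, and the $\alpha_i$ are independent and atomless, then almost surely everyone is active. Indeed, $g_i$ is a rational function of $\alpha$. It is not identically zero, because for any $j$ it tends to $z_i-z_j$ when $\alpha_j=1$ and the other parameters tend to $0$.

**Homophily.** The vector $z$ is fixed and unknown. Define
$$\varepsilon=\varepsilon(z)=\frac1n\sum_{i,j}P_{ij}\,\mathbf 1[z_i\ne z_j],\qquad H(x)=\sum_{i,j}P_{ij}|x_i-x_j|.$$
The number $1-\varepsilon$ is the usual node homophily ratio [17].

**Coarse prior.** The $\alpha_i$ are independent, but need not be identically distributed. We estimate $f(\alpha_i)$ for one of two functions $f$.

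- In the *mean version*, $f(a)=a$.
- In the *bucket version*, $f$ equals $0$, $\frac12$ and $1$ on the buckets $[0,\frac13]$, $(\frac13,\frac23]$ and $(\frac23,1]$ of [4]. Here we assume $\Pr[\alpha_i\in\{\frac13,\frac23\}]=0$.

We are given one number $\theta\in(0,1)$, meant to be the common value of $\mathbb Ef(\alpha_i)$. Bucket probabilities $p_1,p_2,p_3$ supply $\theta=p_2/2+p_3$. We allow $\theta$ to be inaccurate, and put
$$\eta=\frac1n\sum_i|\mathbb Ef(\alpha_i)-\theta|.$$
The error of an estimate $\hat f\in[0,1]^n$ is
$$\operatorname{err}(\hat f)=\frac1n\sum_{i\text{ active}}|\hat f_i-f(\alpha_i)|.$$
In the bucket version, rounding $\hat f$ misclassifies at most $4n\cdot\operatorname{err}(\hat f)$ active users.

Some prior information is necessary. Join two $d$-cliques by a perfect matching, let $\alpha_i=a$ for all $i$, and let $z=\pm(1-\frac2d+\frac2{ad})$ on the two sides. Then $\varepsilon=1/d$, yet $y=\pm1$ for every $a\in(0,1]$.

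## 4. CONFORMITY EXTRACTION

### 4.1 Convex Program for Identifying Conformity

For an active user, a guess $x$ of her innate opinion implies a conformity, which we cap at $1$:
$$a_i(x)=\frac{|\delta_i|}{\max\{|\delta_i|,\ \sigma_i(x-m_i)\}}.$$
By (2), $a_i(z_i)=\alpha_i$. Define
$$\psi_i(x)=\sigma_i\big(f(a_i(x))-\theta\big).$$
The factor $\sigma_i$ makes $\psi_i$ nonincreasing. An inactive user has $z_i=y_i$, and for her we set $\psi_i(x)=-\operatorname{sgn}(x-y_i)$. In both cases the score $L_i(x)=-\int_{y_i}^x\psi_i$ is convex and tends to infinity with $|x|$. For $\lambda>0$, our program is
$$\text{minimize}\quad\sum_iL_i(x_i)+\lambda H(x)\quad\text{over }x\in\mathbb R^n. \tag{3}$$

Let $\hat x$ be a minimizer. By the optimality conditions, there are multipliers $\hat\psi_i\in[\psi_i(\hat x_i+),\psi_i(\hat x_i-)]$ and $\omega_{ij}\in[-1,1]$, with $\omega_{ij}=\operatorname{sgn}(\hat x_i-\hat x_j)$ whenever $\hat x_i\neq\hat x_j$, such that
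$$\langle\hat\psi,s\rangle=\lambda\sum_{i,j}P_{ij}\,\omega_{ij}(s_i-s_j)\quad\text{for all }s\in\mathbb R^n. \tag{4}$$
The estimate is $\hat f_i=\theta+\sigma_i\hat\psi_i$. In the mean version, this is simply $a_i(\hat x_i)$ for active users. In the bucket version, (3) is a linear program and $\hat\psi$ comes from its dual solution.

**Choice of $\lambda$.** Let $T$ be the set of powers of two in $[n^{-1/2},1]$. For $t\in T$, let $\hat f^t$ be the estimate obtained with
$$\lambda_t=\begin{cases}1&\text{if }t\ge d_{\min}^{-1/2},\\ 12\min\{t^{-2},d_{\max}\}/t&\text{otherwise.}\end{cases}$$
Note that $\lambda_t$ is nonincreasing in $t$. Put $v(t)=37t$ and
$$B(t)=\max_{t'\in T,\ t'\ge t}\Big(\tfrac1n\|\hat f^t-\hat f^{t'}\|_1-2v(t')\Big)_+.$$
The algorithm, which we call SignedRecovery, returns $\hat f^{\hat t}$ for a minimizer $\hat t$ of $B(t)+2v(t)$.

### 4.2 Predictable Signs

The noise in (3) is the vector with entries $\sigma_i(f(\alpha_i)-\mathbb Ef(\alpha_i))$. The centered factors are independent, but each sign depends on the conformities of other users. We show that this dependence does no harm.

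LEMMA 1. *Fix $G$, $z$, a set $S\subsetneq V$ and the values $\alpha_j$ for $j\in S$. Let $U=V\setminus S$. There is a user $i\in U$ whose sign $\sigma_i$ is the same for all $\alpha_U\in(0,1]^U$.*

PROOF. Let $\Lambda=\mathtt{dg}(1-\alpha_S)$. Solving (1) on $S$ shows that $y_S$ equals a fixed vector plus $Qy_U$, where
$$Q=(I-\Lambda P_{SS})^{-1}\Lambda P_{SU}\ge0.$$
Since $\Lambda P_{SU}\mathbf 1\le(I-\Lambda P_{SS})\mathbf 1$, the row sums of $Q$ are at most $1$. Hence $m_U$ equals a fixed vector plus $Ry_U$, where $R=P_{UU}+P_{US}Q$ is nonnegative with row sums at most $1$. By (2),
$$g_U=h+R\,\mathtt{dg}(1-\alpha_U)\,g_U,$$
where neither $h$ nor $R$ depends on $\alpha_U$.

First restrict $\alpha_U$ to $[a,1]^U$, for some $a\in(0,1)$. Put $R'=(1-a)R$ and $b_j=(1-\alpha_j)/(1-a)\in[0,1]$. The vector $w=(I-R')^{-1}h$ does not depend on $\alpha_U$. With $x=w-\mathtt{dg}(b)g_U$, we get
$$g_U=w-R'x,\qquad x_j=(1-b_j)w_j+b_j(R'x)_j.$$
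The second identity gives $\|x\|_\infty\le\max\{\|w\|_\infty,(1-a)\|x\|_\infty\}$, so $\|x\|_\infty\le\|w\|_\infty$. The first then gives
$$\|g_U-w\|_\infty\le(1-a)\|w\|_\infty.$$
If $i$ maximizes $|w_i|$, it follows that $\operatorname{sgn}g_i=\operatorname{sgn}w_i$ throughout $[a,1]^U$. This includes the case $w=0$.

Now take $a=\frac12,\frac13,\dots$. Some user $i$ is chosen infinitely often. The boxes are nested and exhaust $(0,1]^U$, so her sign is constant there. □

From now on, $r$ denotes a vector of independent uniform $\pm1$ signs.

LEMMA 2. *Let $\xi_i=\sigma_i\varphi_i(\alpha_i)$, where $\varphi_i(\alpha_i)\in[-1,1]$ has mean zero. Then $\mathbb E\Phi(\xi)\le\mathbb E\Phi(r)$ for every continuous convex function $\Phi$ on $[-1,1]^n$.*

PROOF. We show by induction on $|U|$ that, for $S=V\setminus U$, every value of $\alpha_S$ and every continuous convex $\Phi$ on $[-1,1]^U$,
$$\mathbb E[\Phi(\xi_U)\mid\alpha_S]\le\mathbb E\Phi(r_U).$$
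The case $U=\emptyset$ is trivial. Otherwise take $i$ from Lemma 1, and let $s$ be her constant sign. Once $\alpha_i$ is fixed as well, $\xi_i=s\varphi_i(\alpha_i)$ is a constant. By induction,
$$\mathbb E[\Phi(\xi_U)\mid\alpha_S,\alpha_i]\le\bar\Phi(s\varphi_i(\alpha_i)),\qquad\text{where }\bar\Phi(u)=\mathbb E\Phi(u,r_{U\setminus i}).$$
By convexity, $\bar\Phi(u)\le\frac{1+u}2\bar\Phi(1)+\frac{1-u}2\bar\Phi(-1)$. Since $\alpha_i$ is independent of $\alpha_S$, averaging over $\alpha_i$ gives the bound $\frac12\bar\Phi(1)+\frac12\bar\Phi(-1)=\mathbb E\Phi(r_U)$. □

COROLLARY 1. *Suppose the $\alpha_i$ are atomless with common median $\tau$, and all users are almost surely active. Then the signs of the errors $m_i+\delta_i/\tau-z_i$ are independent and uniform.*

PROOF. These signs are $\xi_i=\sigma_i\operatorname{sgn}(\alpha_i-\tau)$. Every function on $\{\pm1\}^n$ has a convex extension to the cube: add a large multiple of $\|u\|_2^2-n$ to its multilinear extension. Apply Lemma 2 to such extensions of a function and of its negative. □

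In words, if we pretend that everybody has the median conformity, the resulting innate opinions are too high or too low according to independent fair coins, whatever the network.

### 4.3 Analysis

Let $\xi_i=\sigma_i(f(\alpha_i)-\mathbb Ef(\alpha_i))$, and define the convex function
$$\Gamma_\lambda(u)=\max_{s\in[-1,1]^n}\big(\langle u,s\rangle-\lambda H(s)\big).$$
The next lemma bounds the error in conformity directly. It involves neither the size of $\hat x-z$ nor the sizes of the gaps.

LEMMA 3. *Almost surely, the estimate from (3) satisfies $\operatorname{err}(\hat f)\le\frac1n\Gamma_\lambda(\xi)+4\lambda\varepsilon+\eta$.*

PROOF. Let $s_i=\operatorname{sgn}(\hat x_i-z_i)$ and $\psi_i^*=\psi_i(z_i)=\sigma_i(f(\alpha_i)-\theta)$. For active $i$, monotonicity of $\psi_i$ gives
$$s_i(\psi^*_i-\hat\psi_i)=|\psi_i^*-\hat\psi_i|=|f(\alpha_i)-\hat f_i|.$$
When $s_i=0$, this uses the almost sure continuity of $\psi_i$ at $z_i$. For inactive $i$ the left side is nonnegative. Therefore
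$$n\operatorname{err}(\hat f)\le\langle\psi^*,s\rangle-\langle\hat\psi,s\rangle\le\langle\xi,s\rangle+\eta n-\langle\hat\psi,s\rangle.$$

If $z_i=z_j$, then $s_i>s_j$ implies $\hat x_i>\hat x_j$, and likewise with $i,j$ exchanged. On such arcs, $\omega_{ij}(s_i-s_j)=|s_i-s_j|$. On every other arc, $\omega_{ij}(s_i-s_j)\ge|s_i-s_j|-4$. So (4) gives $\langle\hat\psi,s\rangle\ge\lambda H(s)-4\lambda\varepsilon n$. □

By Lemma 2, it remains to bound $\Gamma_\lambda$ for independent signs. We start with a path.

LEMMA 4. *Let $D$ be a power of two and $1\le b\le D$. There is a function $Y\ge0$ of $r_1,\dots,r_b$ with $\mathbb EY\le32b/\sqrt D$ such that, for all $s\in[-1,1]^b$,*
$$\sum_{k\le b}r_k(s_k-s_1)\le6\sqrt D\sum_{k<b}|s_{k+1}-s_k|+Y.$$

PROOF. Pad to length $D$ with $r_k=0$ and $s_k=s_b$. For $1\le j\le\log_2D$, level $j$ consists of the dyadic intervals $I$ of length $D2^{-j}$. Let $\nabla_I$ be the value of $s$ at the first point of $I$ minus its value at the first point of the parent of $I$. Write $r(I)=\sum_{k\in I}r_k$. By telescoping, the left side equals $\sum_Ir(I)\nabla_I$.

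Put $\kappa_j=2^{-j/4}\sqrt D$. Since $|\nabla_I|\le2$, at level $j$ we have
$$r(I)\nabla_I\le\kappa_j|\nabla_I|+2(|r(I)|-\kappa_j)_+.$$
Within one level, $\sum_I|\nabla_I|\le\sum_k|s_{k+1}-s_k|$. Also $\sum_{j\ge1}2^{-j/4}<5.3$. So the inequality holds with $Y$ equal to the sum of the last terms.

If $I$ contains $b_I$ of the original positions, then $\mathbb Er(I)^4\le3b_I^2\le3b_ID2^{-j}$. Since $(u-\kappa)_+\le u^4/\kappa^3$, level $j$ contributes at most $6\cdot2^{-j/4}\,b/\sqrt D$ to $\mathbb EY$. Summing over $j$ completes the proof. □

For $t\in T$ with $t<d_{\min}^{-1/2}$, put $D=t^{-2}$ and $\Delta=\min\{D,d_{\max}\}$, so that $\lambda_t=12\Delta\sqrt D$. Call a user *heavy* if $d_i>\Delta$, and *light* otherwise. Consider the subgraph induced by the light users who cannot reach a heavy user. Its weakly connected components are the *islands*. No arc leaves an island. For $t\ge d_{\min}^{-1/2}$, we declare that there are no islands.

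We write $u^X$ for the vector $u$ with its entries outside $X$ set to zero.

LEMMA 5. *Let $t\in T$, and obtain $X$ from $V$ by deleting all but $k$ of the islands. Then $\mathbb E\Gamma_{\lambda_t}(r^X)\le36nt+k/t$.*

PROOF. Suppose first that $t\ge d_{\min}^{-1/2}$, so that $X=V$ and $\lambda_t=1$. We have $\langle r,s\rangle\le\langle r,Ps\rangle+H(s)$. By Cauchy-Schwarz,
$$\mathbb E\Gamma_1(r)\le\mathbb E\|P^Tr\|_1\le\Big(n\sum_{i,j}P_{ij}^2\Big)^{1/2}\le nt.$$

Now let $t<d_{\min}^{-1/2}$ and $\lambda=\lambda_t$. Split $H=H_{\rm light}+H_{\rm heavy}$ according to the tail of each arc.

*A spanning forest.* For each light user outside the islands, take the first arc of a shortest path to the heavy users. This gives trees rooted at the heavy users. In each of the $k$ retained islands, take any rooted spanning tree, ignoring directions. These trees partition $X$. Every tree edge is an arc with a light tail, so it has $P_{ij}\ge1/\Delta$.

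List each tree in depth-first order from its root. A depth-first walk crosses each edge at most twice, so the total variation of $s$ along these lists is at most $2\Delta H_{\rm light}(s)$. Cut each list into a first block of size at most $D$, which starts at the root, followed by blocks of size exactly $D$. Let $s_I$ be the value of $s$ at the first user of block $I$. Applying Lemma 4 to every block gives
$$\langle r^X,s\rangle\le\lambda H_{\rm light}(s)+Y+\sum_Ir(I)s_I,$$
where $Y$ does not depend on $s$ and $\mathbb EY\le32nt$.

*Blocks that do not start at a heavy user.* There are at most $n/D+k$ of these. Bound each term by $|r(I)|$, whose expectation is at most $\sqrt D$. Their expected total is at most $nt+k/t$.

*Blocks that start at a heavy user.* Let $I_h$ start at the heavy user $h$. We spread its sum over the users whom $h$ follows:
$$r(I_h)s_h\le r(I_h)(Ps)_h+\lambda\sum_jP_{hj}|s_h-s_j|+2(|r(I_h)|-\lambda)_+.$$
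The middle terms add up to $\lambda H_{\rm heavy}(s)$. Since $(u-\lambda)_+\le u^2/\lambda$, the last terms have expected sum at most $2n/\lambda\le2nt$. The first terms add up to at most $\sum_j|\sum_hr(I_h)P_{hj}|$. The blocks are disjoint, so this has expectation at most
$$\Big(n\sum_h|I_h|/d_h\Big)^{1/2}\le nt.$$
Here we used that heavy users exist only if $\Delta=D$, in which case $d_h>D$. Adding the bounds proves the lemma. □

LEMMA 6. *Suppose $\operatorname{err}(\hat f^t)\le M(t):=v(t)+\beta(t)+\rho$ for all $t\in T$, where $\beta\ge0$ is nonincreasing and $\rho\ge0$. Then $\operatorname{err}(\hat f^{\hat t})\le5M(t)$ for all $t\in T$.*

PROOF. All the estimates agree on inactive users. So the triangle inequality gives $B(t)\le2\beta(t)+2\rho$, and hence $B(\hat t)+2v(\hat t)\le2M(t)$.

If $\hat t\le t$, then $\frac1n\|\hat f^{\hat t}-\hat f^t\|_1\le B(\hat t)+2v(t)\le4M(t)$, which proves the claim. If $\hat t>t$, then $v(\hat t)\le M(t)$ and $\beta(\hat t)+\rho\le M(t)$, so the error is at most $2M(t)$. □

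THEOREM 1. *Let $G$ and $z$ be arbitrary, let the $\alpha_i$ be independent, and let $y$ be observed exactly. In both versions defined in Section 3, SignedRecovery satisfies*
$$\mathbb E\operatorname{err}\le C\min\Big\{\varepsilon^{1/4},\ \sqrt{\varepsilon d_{\max}},\ d_{\min}^{-1/2}+\varepsilon\Big\}+5\eta.$$

PROOF. If $\varepsilon=0$, then $y=z$ and nobody is active. So assume $\varepsilon>0$, which forces $\varepsilon\ge1/(nd_{\max})\ge n^{-2}$.

For $t\in T$, obtain $X_t$ by deleting the islands on which $z$ is constant. This set is not random. All deleted users are inactive, so $\xi^{X_t}=\xi$. Each retained island contains an arc with $z_i\ne z_j$ and $P_{ij}\ge1/\Delta$, so at most $\Delta\varepsilon n$ islands are retained. Let $\Phi_t(u)=\frac1n\Gamma_{\lambda_t}(u^{X_t})$. By Lemma 5,
$$\mathbb E\Phi_t(r)\le36t+\lambda_t\varepsilon.$$

Flipping one sign changes $\Phi_t(r)$ by at most $2/n$. A function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$ [1, Corollary 3.2], so $\operatorname{Var}\Phi_t(r)\le1/n$. Define
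$$\rho=\eta+\sum_{t\in T}\big(\Phi_t(\xi)-\mathbb E\Phi_t(r)-t\big)_+.$$
This is a convex function of $\xi$. Lemma 2 and the inequality $(u-t)_+\le u^2/(4t)$ give
$$\mathbb E\rho\le\eta+\sum_{t\in T}\frac1{4nt}\le\eta+n^{-1/2}.$$

By Lemma 3, the hypothesis of Lemma 6 holds with $\beta(t)=5\lambda_t\varepsilon$. Since $n^{-1/2}\le t$, we obtain
$$\mathbb E\operatorname{err}\le5(38t+5\lambda_t\varepsilon+\eta)\quad\text{for every }t\in T.$$
For the three bounds, round $\varepsilon^{1/4}$, $\sqrt{\varepsilon d_{\max}}$ and $d_{\min}^{-1/2}$ up to a power of two, and use $\lambda_t\le12t^{-3}$, $\lambda_t\le12d_{\max}/t$ and $\lambda_t=1$ respectively. All three numbers are at least $n^{-1/2}$. Only the second can exceed $1$, and then the corresponding bound is trivial. □

## 5. LIMITS OF CONFORMITY EXTRACTION

We now show that the rates in Theorem 1 are optimal, even for an estimator that knows the entire conformity distribution. Throughout this section the $\alpha_i$ are independent with density
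$$\mu(a)=4\cos^2\big(2\pi(a-\tfrac12)\big)\quad\text{on }[\tfrac14,\tfrac34].$$
Extended by zero, $\mu$ is continuously differentiable, and $\mu\ge1$ on $[\frac13,\frac23]$. Let $\zeta(a)=1+a\mu'(a)/\mu(a)$. Integration by parts gives $\mathbb E\zeta(\alpha_i)=0$. Since $\mu'^2/\mu\le64\pi^2$, the function $\mu\zeta^2$ is bounded.

**The network.** Fix $d\ge2$ and $\ell\ge d+1$. A *group* has $\ell$ users. Its *core* is an undirected clique on $d+1$ users with one edge removed. The ends of that edge are the *gates*, and the other $d-1$ core users are *inner*. One inner user $o$ is distinguished. The remaining $\ell-d-1$ users are *followers*, and each of them follows exactly the set $N_o$.

Arrange an even number of groups in a ring, joining the second gate of each to the first gate of the next by an undirected edge. All out-degrees equal $d$. If $\ell=d+1$, the graph is undirected and connected.

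**The innate opinions.** All members of a group $K$ have the same innate opinion $c_K$. These values are independent of each other and of $\alpha$. The density $\nu_K$ of $c_K$ is the translate of $\mu$ supported on $[\frac72,4]$ or on $[-4,-\frac72]$, alternately around the ring. Thus $\varepsilon(z)=2/(d\ell)$.

Put $j^*=j$ for an inner user, and $j^*=o$ for a follower.

LEMMA 7. *For all $c$ and $\alpha$ in these closed supports, every $g_j$ is nonzero. Let $i,j$ lie in the same group, with $i$ not a gate. If $j$ is a gate, then $0<g_i/g_j\le16$. Otherwise*
$$\frac{g_i}{g_j}=\frac{d+1-\alpha_{j^*}}{d+1-\alpha_{i^*}}.$$

PROOF. By symmetry, assume $c_K>0$. All opinions lie in $[-4,4]$. A user in an adjacent group expresses at most $-\frac14\cdot\frac72+\frac34\cdot4<c_K-1$.

Put $u_j=c_K-y_j=(1-\alpha_j)g_j$ for $j\in K$. On the core, the gaps solve $g=h+P_{\rm core}\,\mathtt{dg}(1-\alpha)g$, where $h\ge1/d$ at the gates and $h=0$ elsewhere. So the gaps are nonnegative on the core and positive at the gates.

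Let $W>0$ be the sum of $u$ over the core. An inner user has $dg_j=W-u_j$, that is, $g_j=W/(d+1-\alpha_j)$. A follower has $g_j=g_o$. This proves positivity and the formula.

Finally, let $W'$ be the sum of $u$ over the inner users. Then $dg_i\le W\le W'+16$, while a gate $j$ has $dg_j\ge W'+1$. □

LEMMA 8. *For each user $i$ who is not a gate, there is a random variable $Z$ with $\mathbb E[Z^2\mid\alpha_i]\le C(\ell+\zeta(\alpha_i)^2)$ such that*
$$\mathbb E[\alpha_i\,\partial_ah(\alpha_i,y)]=\mathbb E[h(\alpha_i,y)Z] \tag{5}$$
*for every bounded measurable $h(a,y)$ that is uniformly Lipschitz in $a$.*

PROOF. For fixed $c$, the map $\alpha\mapsto y$ is injective, because $\alpha_j=\delta_j/g_j$. Differentiating (1) gives $(I-\mathtt{dg}(1-\alpha)P)\,dy=\mathtt{dg}(g)\,d\alpha$. So $(c,y)$ has density
$$p(c,y)=J(\alpha)\prod_K\nu_K(c_K)\prod_j\frac{\mu(\alpha_j)}{|g_j|},\qquad J(\alpha)=\det(I-\mathtt{dg}(1-\alpha)P),$$
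where $g$ and $\alpha$ are regarded as functions of $(c,y)$. The support of $p$ is compact and, by Lemma 7, avoids the zeros of the gaps. Hence $p$ is continuously differentiable.

Let $K$ be the group of $i$. Vary $c_K$ with $y$ and the other group opinions fixed. For $j\in K$, the derivative of $g_j$ is $1$ and that of $\alpha_j$ is $-\alpha_j/g_j$. The derivative of $g_i\,h(\alpha_i,y)\,p$ integrates to zero. This is (5), with
$$Z=1+g_i\frac{\partial\log p}{\partial c_K}=1+g_i\frac{\nu_K'(c_K)}{\nu_K(c_K)}-\sum_{j\in K}\frac{g_i}{g_j}\Big(\zeta(\alpha_j)+\alpha_j\frac{\partial\log J}{\partial\alpha_j}\Big).$$

For the determinant, we have
$$\frac{\partial\log J}{\partial\alpha_j}=\sum_{q\ge0}\big((P\,\mathtt{dg}(1-\alpha))^qP\big)_{jj}\in[0,4/d].$$
This vanishes for followers, whose columns of $P$ are zero. So the determinant terms contribute $O(1)$ to $Z$. Writing $\zeta_j=\zeta(\alpha_j)$, and using Lemma 7 and $|g_i|\le8$, we get
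$$|Z|\le C\Big(1+\Big|\frac{\nu_K'(c_K)}{\nu_K(c_K)}\Big|+\sum_{\rm gates}|\zeta_j|+\frac1d\sum_{\rm inner}|\zeta_j|+\Big|\sum_{\rm inner}\zeta_j\Big|+\Big|\sum_{\rm followers}\zeta_j\Big|\Big).$$
The variables $\zeta_j$ and $\nu_K'(c_K)/\nu_K(c_K)$ are independent and centered, with bounded variances. The moment bound follows. □

LEMMA 9. *Suppose $i$ is not a gate and $\tau\in[\frac13,\frac23]$. Every rule that decides from $y$ whether $\alpha_i>\tau$ errs with probability $\Omega(\ell^{-1/2})$.*

PROOF. Let $\chi(y)\in\{0,1\}$ be the rule, and let $F$ be the event that it errs. Put $w=\ell^{-1/2}$ and $A(a)=(1-|a-\tau|/w)_+$. Let $\Theta$ equal $0$ up to $\tau$, equal $1$ from $\tau+\kappa$ on, and be linear in between.

Apply (5) to $h(a,y)=A(a)(\Theta(a)-\chi(y))$, and let $\kappa\to0$. Then $\mathbb E[\alpha_iA(\alpha_i)\Theta'(\alpha_i)]\to\tau\mu(\tau)\ge\frac13$, and $|\Theta(\alpha_i)-\chi(y)|\to\mathbf 1_F$. By dominated convergence,
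$$\tfrac13\le\Pr[F]/w+\mathbb E\big[|Z|A(\alpha_i)\mathbf 1_F\big].$$
Since $\mu$ and $\mu\zeta^2$ are bounded, Lemma 8 gives $\mathbb E[Z^2A(\alpha_i)^2]\le C\ell w=C\sqrt\ell$. With $q=\sqrt\ell\,\Pr[F]$, Cauchy-Schwarz yields $\frac13\le q+\sqrt{Cq}$. Hence $q=\Omega(1)$. □

THEOREM 2. *Let $\varepsilon\in(0,1]$, and let the $\alpha_i$ be independent with the known density $\mu$. In each class below there are arbitrarily large graphs on which every estimator has, for some $z$ with $\varepsilon(z)\le\varepsilon$, the stated expected error.*

*(a) Connected undirected regular graphs: $\Omega(\varepsilon^{1/4})$.*

*(b) Directed graphs with all out-degrees equal to a given $d\ge2$: $\Omega(\min\{\sqrt{\varepsilon d},\ d^{-1/2}+\varepsilon\})$.*

*The bounds hold for both absolute error and bucket misclassification, counted over active users, with absolute constants.*

PROOF. In our network every user is active, and at least a third of the users are not gates. Lemma 9 with $\tau=\frac13$ bounds the expected misclassified fraction below by $\Omega(\ell^{-1/2})$. Integrating Lemma 9 over $\tau\in[\frac13,\frac23]$ gives the same bound for absolute error, since $|\hat\alpha_i-\alpha_i|$ is the measure of the thresholds that separate the two numbers. These bounds hold on average over $z$, and hence for some $z$. Randomized estimators are covered by conditioning on their randomness.

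For (a), take $d=\lceil\sqrt{2/\varepsilon}\rceil$ and $\ell=d+1$.

For (b), taking $\ell=\max\{d+1,\lceil2/(\varepsilon d)\rceil\}$ gives $\Omega(\min\{\sqrt{\varepsilon d},d^{-1/2}\})$. It remains to find graphs that give $\Omega(\varepsilon)$, since the larger of these two bounds has the claimed order.

Take a clique on $d+1$ users, and let everybody else follow $d$ of its members. With $n$ large, give $\lceil\varepsilon n/2\rceil$ users outside the clique independent innate opinions $c_i$ with density $\nu$, the translate of $\mu$ on $[\frac72,4]$. All other innate opinions are $0$, so $\varepsilon(z)\le\varepsilon$. Each chosen user is active and has $y_i=\alpha_ic_i$. The pair $(c_i,y_i)$ is independent of all other opinions and has density $\nu(c_i)\mu(y_i/c_i)/c_i$. So (5) holds with $Z=1+c_i\nu'(c_i)/\nu(c_i)-\zeta(\alpha_i)$. The proof of Lemma 9 with $\ell=1$ now gives expected error $\Omega(1)$ for each chosen user. □

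## 6. NOISY OPINIONS AND APPROXIMATE HOMOPHILY

Opinions inferred from text are inexact, and neighbors may hold similar opinions that are not equal. A small value of $H(z)$ cannot by itself guarantee accuracy, because shrinking $z$ only rescales the snapshot. Closeness has to be measured against the deviations $\delta_i$. For $\gamma>0$, define
$$\varepsilon_\gamma=\frac1n\sum_{i,j}P_{ij}\min\Big\{1,\frac{|z_i-z_j|}\gamma\Big\}\le\frac{H(z)}{\gamma n},\qquad w_i=\min\Big\{1,\frac\gamma{|\delta_i|}\Big\},$$
with $w_i=1$ if $\delta_i=0$.

We run the mean version on any vector $\tilde y$ with $\|\tilde y-y\|_\infty\le\gamma$, and write $\hat\alpha$ for the estimate. Tildes mark quantities computed from $\tilde y$. The vectors $\delta$, $\sigma$ and $\xi$ still refer to the true snapshot.

LEMMA 10. *The estimate from (3) satisfies*
$$\|\hat\alpha-\alpha\|_1\le\Gamma_\lambda(\xi)+4\lambda\varepsilon_\gamma n+\eta n+16\sum_iw_i.$$

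PROOF. Let $s_i$ be $(\hat x_i-z_i)/\gamma$ truncated to $[-1,1]$, and let $\psi_i^*=\sigma_i(\alpha_i-\theta)$. We claim that
$$|\hat\alpha_i-\alpha_i|\le s_i(\psi^*_i-\hat\psi_i)+16w_i. \tag{6}$$
If $|\delta_i|\le4\gamma$, the right side is at least $-2+4$, and (6) holds.

Otherwise $\tilde\sigma_i=\sigma_i\neq0$, so the left side equals $|\psi_i^*-\hat\psi_i|$. For $|x-z_i|\le\gamma$, the number $u=\sigma_i(x-\tilde m_i)$ is within $2\gamma$ of $|g_i|$, and so $u\ge|\delta_i|/2$. Also $\big||\tilde\delta_i|-\alpha_iu\big|\le4\gamma$. Therefore
$$|\tilde\psi_i(x)-\psi_i^*|\le8w_i.$$
This proves (6) when $|\hat x_i-z_i|\le\gamma$. In the remaining case $s_i=\pm1$, and monotonicity gives $|\tilde\psi_i(z_i)-\hat\psi_i|=s_i(\tilde\psi_i(z_i)-\hat\psi_i)$. Replacing $\tilde\psi_i(z_i)$ by $\psi_i^*$ on both sides proves (6).

Next, consider an arc with $s_i>s_j$. Either $\hat x_i>\hat x_j$ and $\omega_{ij}=1$, or else $s_i-s_j\le\min\{2,|z_i-z_j|/\gamma\}$. The case $s_i<s_j$ is symmetric. Thus every arc satisfies
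$$\omega_{ij}(s_i-s_j)\ge|s_i-s_j|-4\min\{1,|z_i-z_j|/\gamma\}.$$
Summing (6) and applying (4), as in Lemma 3, completes the proof. □

THEOREM 3. *Let $G$ and $z$ be arbitrary, let the $\alpha_i$ be independent, and let $\|\tilde y-y\|_\infty\le\gamma$. The mean version of SignedRecovery, run on $\tilde y$ without knowledge of $\gamma$, satisfies*
$$\frac1n\mathbb E\|\hat\alpha-\alpha\|_1\le C\Big(\varepsilon_\gamma^{1/4}+n^{-1/2}+\eta+\frac1n\sum_i\mathbb Ew_i\Big).$$

PROOF. Obtain $X_t$ by deleting each island in which the sum of $\min\{1,|z_i-z_j|/\gamma\}$ over its arcs is less than $1$. At most $\Delta\varepsilon_\gamma n$ islands are retained. On a deleted island, $z$ varies by less than $\gamma$, so its users have $|\delta_i|<\gamma$ and $w_i=1$. Hence
$$\Gamma_{\lambda_t}(\xi)\le\Gamma_{\lambda_t}(\xi^{X_t})+\sum_iw_i.$$

The proof of Lemma 6 applies unchanged to the error over all users. We can therefore repeat the proof of Theorem 1 with Lemma 10 in place of Lemma 3, with $\varepsilon_\gamma$ in place of $\varepsilon$, and with $\rho$ increased by $\frac{17}n\sum_iw_i$. Take $t$ to be $\max\{\varepsilon_\gamma^{1/4},n^{-1/2}\}$ rounded up to a power of two. □

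## 7. CONCLUSIONS

With independent conformities, one exact snapshot and one correct summary statistic, homophily of $1-\varepsilon$ determines the conformities of active users up to a worst-case expected error of order $\varepsilon^{1/4}$. Feedback does not obstruct the estimate, because the direction of each user's deviation can be made predictable.

We have not optimized constants or run experiments. Our lower bound for a prescribed degree uses directed graphs when $\varepsilon\ll d^{-2}$ or $\varepsilon\gg d^{-1/2}$. It remains open whether undirected graphs of bounded degree allow a rate faster than $\sqrt\varepsilon$. Another open question is how much dependence among the conformities can be tolerated.
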